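# De-randomizing Forward Sampling in Bayesian Networks: A Sharp Threshold for Bounded Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward sampling draws each variable of a Bayesian network from a seed of its own and the values of its parents. It has been argued that $k$-wise independent randomness, with constant $k$, suffices for this algorithm whenever the indegree $d$ is bounded. We show that, for fixed $d\ge2$, the method has a sharp threshold at local variance bound $B=(d+1)/(d-1)$. For each fixed $B$ above the threshold we construct binary tree networks with $n$ variables on which *every* forward sampler makes a constant error under some $n^{\Omega(1)}$-wise independent distribution. For each fixed $B$ below it we give a sampler that has absolute error at most $\epsilon$ under every $\mathrm{poly}(1/\epsilon)$-wise independent distribution of the seeds, whatever the size and cardinalities of the network. No complexity assumption is used.

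*Keywords:* Bayesian Networks, Forward Sampling, De-randomization, Bounded Independence, Lower Bounds.

## 1. Introduction

Many tractability results for approximate Bayesian inference rest on sampling, and it is natural to ask how much randomness they need. Dagum and Luby [4] obtained a sub-exponential de-randomization for networks of bounded depth and bounded local variance. Kwisthout [13] organized the known sampling results by their parameters, in a framework later developed by Donselaar [6]. He also proposed a de-randomization that restricts only the indegree $d$: run forward sampling on every point of a $(d+1)$-wise independent sample space. Results 19 and 20 of [13] conclude from this that absolute approximation is in $\mathsf{XP}$.

That argument needs a further hypothesis, as a parity network shows (Example 1). Indeed, a Boolean circuit with random inputs is a network of indegree two, so the unrestricted conclusion would imply $\mathsf P=\mathsf{BPP}$. Both objections use deterministic variables, however. One may still hope to save the method by keeping probabilities away from zero, by increasing the independence, or by implementing the sampler more carefully.

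We determine how far these remedies go. Let $B$ be the local variance bound, fix $d\geq 2$, and put
$$B_d=\frac{d+1}{d-1}.$$

* For fixed $B>B_d$, every forward sampler needs $n^{\Omega(1)}$-wise independence to guarantee a small constant error, already on binary trees. Requiring in addition a bias of $2^{-n^{\Omega(1)}}$ does not help (Theorem 4.1).
* For fixed $B<B_d$, one explicit sampler needs only $\mathrm{poly}(1/\epsilon)$-wise independent seeds, on all networks and for all cardinalities (Theorem 4.4).

The choice of sampler matters. The usual inversion sampler reaches the threshold for binary variables, but with larger cardinalities it fails for every $B>1$ (Theorem 4.5).

Benjamini, Gurel-Gurevich and Peled [3] studied the independence needed by particular Boolean functions. Here the function is chosen by the designer of the sampler, who may know the network. On the positive side, the standard technique stops a backward exploration at any seed that fixes a value regardless of its inputs. It is used in perfect sampling [11] and in de-randomizing Markov chains [8]. With unrestricted cardinalities such a seed may have probability only about $1/B$, so this technique stops at $B=d/(d-1)$. For $d=2$ we extend the range from $2$ to the optimal value $3$.

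Our lower bound concerns the method, since exact inference in trees is easy. Its threshold also differs from the condition for decay of information. By Evans and Schulman [7] and Polyanskiy and Wu [16], a binary network forgets its distant ancestors throughout the larger range $B<(\sqrt d+1)/(\sqrt d-1)$. We show that above $B_d$ a sampler can remain sensitive to seeds whose variables the network has forgotten.

Section 2 fixes the model and Section 3 develops the lower bound technique. Section 4 contains the results, and Section 5 lists open questions.

## 2. Preliminaries

### 2.1. Bayesian networks

A Bayesian network $\mathcal B$ has $n$ variables arranged in a directed acyclic graph. Each variable $V$ has a finite set $\Omega(V)$ of at least two values and a set $\pi(V)$ of parents. Its conditional probability table (CPT) has one row $\Pr(V\mid\mathbf p)$ for each assignment $\mathbf p$ to the parents. A variable without parents is a *root*. We write $|\mathcal B|$ for the length of the encoding.

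As in [13], the network has *local variance bound* at most $B$ if, in each CPT, the largest entry is at most $B$ times the smallest. Throughout, $d\ge2$ bounds the indegree, $B>1$, and
$$\theta=\frac{B-1}{B+1}.$$
Thus $B<B_d$ if and only if $\theta d<1$. Constants in asymptotic notation may depend on $d$ and $B$.

### 2.2. Forward samplers

**Definition 2.1.** A *forward sampler* for $\mathcal B$ specifies, for each variable $V$, a probability distribution $\mu_V$ on a space of *seeds* and a measurable map $s_V$. For every $\mathbf p$, the value $s_V(u,\mathbf p)$ must have distribution $\Pr(V\mid\mathbf p)$ when $u\sim\mu_V$. Given seeds $\mathbf u=(u_V)_V$, the sampler computes
$$X_V=s_V(u_V,X_{\pi(V)})$$
in topological order.

The maps may be tailored to the whole network and need not be efficiently computable. Under the product distribution $\mu=\prod_V\mu_V$, the sample has the joint distribution of the network. Expectations are taken under $\mu$ unless another distribution is indicated.

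The *inversion sampler* takes $u$ uniformly from $[0,1)$ and returns the first value whose cumulative probability exceeds $u$.

### 2.3. De-randomization

**Definition 2.2.** A distribution $\nu$ of the seeds is *$k$-wise independent* if any $k$ or fewer seeds have the same joint distribution under $\nu$ as under $\mu$. Its *error* on an assignment $\mathbf h$ to variables $\mathbf H$ is $|\nu(X_{\mathbf H}=\mathbf h)-\Pr(\mathbf h)|$.

If the seeds are uniform bit strings, then $k$-wise independence of the seeds implies $k$-wise independence of the bits. In that case a *character* is a function $(-1)^{\text{sum of some of the bits}}$. The *bias* of $\nu$ is the maximum of $|\mathbb E_\nu\chi|$ over non-constant characters $\chi$. Small sample spaces exist both for bounded independence [1] and for small bias [15].

**Example 1.** Take $r$ uniform binary roots, each sampled from one bit, and compute their parity by a chain of deterministic variables of indegree two. The uniform distribution on strings of even parity is $(r-1)$-wise independent. Under it the last variable is always $0$, although its true marginal is uniform.

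Long assignments need no separate treatment.

**Lemma 2.3.** *Let $B\le3$, $0<\epsilon<1$ and $s=\lceil\log_{4/3}(2/\epsilon)\rceil$. If $\nu$ has error at most $\epsilon/2$ on all assignments to at most $s$ variables, then it has error at most $\epsilon$ on all assignments.*

*Proof.* Every CPT entry is at most $B/(B+1)\le3/4$. Revealing the variables in topological order shows that an assignment to $s$ variables has probability at most $(3/4)^s\le\epsilon/2$. Any extension of it therefore has probability in $[0,\epsilon]$ under both $\mu$ and $\nu$. □

## 3. Sensitivity analysis of samplers

Fix a set $R$ of seed positions. The *$t$-perturbation* $\mathbf u'$ of $\mathbf u\sim\mu$ redraws each seed in $R$ independently with probability $t$ and keeps all other seeds. Put $T_tF(\mathbf u)=\mathbb E[F(\mathbf u')\mid\mathbf u]$. Since the pair $(\mathbf u,\mathbf u')$ is exchangeable, $T_t$ is self-adjoint.

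We first turn sensitivity to a small perturbation into a misleading $k$-wise independent distribution. The tool is A. A. Markov's inequality: a real polynomial $P$ of degree at most $k$ satisfies
$$\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|.$$
Applying it to the noise operator is an idea used by Filmus, Hatami, Keller and Lifshitz [9]. We need a dual form of their argument.

**Lemma 3.1.** *Let $F$ be a $\{-1,1\}$-valued function of the seeds that changes with probability at least $a$ under a $\delta$-perturbation, where $0<a\le1/2$. If $k^2\delta\le a/2$, there is a $k$-wise independent $\nu$ with*
$$\nu(F=1)-\mu(F=1)\ge a/5.$$
*If the seeds are uniform bit strings, then also $|\mathbb E_\nu\chi|\le|\mathbb E[F\chi]|$ for every non-constant character $\chi$.*

*Proof.* Give the polynomials of degree at most $k$ the maximum norm on $[0,1]$. By Markov's inequality, the functional $P\mapsto P(0)-P(\delta)$ has norm at most $2k^2\delta\le a$. The unit ball of the dual space is the convex hull of the point evaluations and their negatives. Hence there are finitely many $t_i\in[0,1]$ and reals $c_i$, with $\sum_i|c_i|\le a$, such that
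$$P(0)-P(\delta)=\sum_ic_iP(t_i)\qquad\text{whenever }\deg P\le k.\tag{1}$$
Define
$$\psi=F-T_\delta F-\sum_ic_iT_{t_i}F .$$
Then $|\psi|\le2+a\le5/2$.

Let $g$ be a bounded function of at most $k$ seeds. Summing over which of these seeds are redrawn shows that $\mathbb E[g\,T_tF]=\mathbb E[F\,T_tg]$ is a polynomial in $t$ of degree at most $k$. So (1) gives $\mathbb E[g\psi]=0$. It follows that $1+\frac25\psi$ is the density, relative to $\mu$, of a $k$-wise independent distribution $\nu$.

We have $\mathbb E[F(F-T_\delta F)]=2\Pr(F(\mathbf u)\ne F(\mathbf u'))\ge2a$, and thus $\mathbb E[F\psi]\ge a$. Therefore
$$\nu(F=1)-\mu(F=1)=\mathbb E\Big[\frac{1+F}2\cdot\frac{2\psi}5\Big]\ge\frac a5 .$$

Finally, a character $\chi$ that involves $j$ seeds of $R$ satisfies $T_t\chi=(1-t)^j\chi$. Hence $|\mathbb E[\psi\chi]|\le\frac52|\mathbb E[F\chi]|$, which gives the last claim. □

Next we follow a perturbation through a network, in the manner of the damage spreading recursion of Derrida and Pomeau [5]. Consider a complete $d$-ary tree of height $l\ge1$, with arcs directed from its $d^l$ roots towards a single sink $H$. Give each value $y$ a sign $\sigma(y)\in\{-1,1\}$, and let $\sigma(\mathbf p)$ be the product of the signs in $\mathbf p$.

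Call a sampler *$\tau$-separating* if the sign of each root is uniform and, for each non-root $V$,
$$\Pr_u\big(\sigma(s_V(u,\mathbf p))\ne\sigma(s_V(u,\mathbf p'))\big)\ge\tau\qquad\text{whenever }\sigma(\mathbf p)\ne\sigma(\mathbf p').$$

**Lemma 3.2.** *Suppose the sampler is $\tau$-separating with $\tau d>1$, and let $\alpha=(\tau d-1)/(d-1)$. For every $k\le\frac13(\tau d)^{l/2}$, Lemma 3.1 applies to $F=\sigma(X_H)$ with $a=\alpha/4$.*

*Proof.* Note that $0<\alpha\le1$. Let $R$ consist of the root seeds, and take $\delta=\alpha(\tau d)^{-l}$. Let $z_V$ be twice the probability that the $\delta$-perturbation changes $\sigma(X_V)$. For a root, $z_V=\delta$.

Given the redrawn positions and the seeds at all other positions, $\mathbf u$ and $\mathbf u'$ are independent and identically distributed. Two independent copies of a sign differ with probability at most $1/2$. Hence $z_V\le1$ for every $V$.

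The parents of a non-root $V$ depend on disjoint sets of seeds, none containing $u_V$. Their signs therefore change independently, and the product of their signs changes with probability $\frac12(1-\prod_U(1-z_U))$. The seed $u_V$ is kept, so
$$z_V\ge\tau\Big(1-\prod_{U\in\pi(V)}(1-z_U)\Big).$$
Let $z_j$ be the minimum of $z_V$ over the variables at distance $j$ from the roots. Since $(1-z)^{d-1}(1+(d-1)z)\le1$ on $[0,1]$,
$$z_{j+1}\ge\tau\big(1-(1-z_j)^d\big)\ge\frac{\tau d\,z_j}{1+(d-1)z_j}.$$
Taking reciprocals and iterating gives
$$\frac1{z_l}\le\frac1{(\tau d)^l\delta}+\frac{d-1}{\tau d-1}=\frac2\alpha .$$
Thus $F$ changes with probability at least $\alpha/4$. Moreover $k^2\delta\le\alpha/9\le a/2$. □

## 4. Results

### 4.1. A lower bound for every sampler

Let $\mathcal T_l$ be the following network on the tree of Section 3. All variables take values in $\{-1,1\}$, the roots are uniform, and every other variable has the CPT
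$$\Pr(V=y\mid p_1,\dots,p_d)=\frac{1+\theta\,y\,p_1\cdots p_d}2 .$$
The local variance bound is $(1+\theta)/(1-\theta)=B$, and every variable has a uniform marginal. For instance, $d=2$ and $B=4$ give a network above the threshold whose only CPT entries are $0.2$, $0.5$ and $0.8$.

**Theorem 4.1.** *Let $B>B_d$ and $1\le k\le\frac13(\theta d)^{l/2}$. For every forward sampler for $\mathcal T_l$ there is a $k$-wise independent distribution $\nu$ with*
$$\nu(X_H=1)\ge\frac12+\frac{\theta d-1}{20(d-1)}.$$
*If the seeds are uniform bit strings, the same $\nu$ has bias at most $\beta^{k/(d+1)}$, where $\beta=\max\{\theta,\sqrt{1-\theta^2}\}<1$.*

*Proof.* Take $\sigma(y)=y$. If $\sigma(\mathbf p)\ne\sigma(\mathbf p')$, the two rows give the value $1$ probabilities that differ by $\theta$. However $s_V$ is defined, its outputs on these rows must then differ with probability at least $\theta$. Every sampler is thus $\theta$-separating, and Lemmas 3.1 and 3.2 give $\nu$ and the first claim.

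For the second claim, let $\chi$ be a non-constant character. If it involves at most $k$ seeds, then $\mathbb E_\nu\chi=0$. Otherwise it suffices to bound $|\mathbb E[X_H\chi]|$.

Let $\chi^V$ be the factor of $\chi$ on the seeds of $V$ and its ancestors. Call $V$ *active* if $\chi^V$ is non-constant, and put $b_V=\mathbb E[X_V\chi^V]$. An inactive variable has $b_V=\mathbb E X_V=0$, and an active variable has $\mathbb E\chi^V=0$.

For a non-root $V$ with parents $U_1,\dots,U_d$, take the Fourier expansion
$$s_V(u,\mathbf p)=\sum_{S,J}\widehat s_V(S,J)\,\chi_S(u)\prod_{i\in J}p_i .$$
Let $S_V$ be the set of bits of $u_V$ that occur in $\chi$. Independence of the subtrees gives
$$b_V=\sum_J\widehat s_V(S_V,J)\prod_{i\in J}b_{U_i}\prod_{i\notin J}\mathbb E\chi^{U_i}.$$
Only the term in which $J$ is the set of active parents can be non-zero.

The CPT forces $\widehat s_V(\emptyset,\{1,\dots,d\})=\theta$. By Parseval's identity, every coefficient then has absolute value at most $\beta$. Hence $|b_V|\le\beta\prod_{U_i\text{ active}}|b_{U_i}|$, and by induction $|b_H|\le\beta^{N}$, where $N$ is the number of active non-roots. Each seed involved in $\chi$ belongs to an active non-root or to a parent of one. So $N\ge k/(d+1)$. □

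Since $\mathcal T_l$ has $n\le2d^l$ variables, the theorem covers every $k\le n^\gamma/5$, where $\gamma=\frac12\log_d(\theta d)$. Under $k$-wise independence, $k$ roots take all $2^k$ joint values. This gives the following bound on the cost of the method.

**Corollary 1.** *Fix $B>B_d$ and $\epsilon<(\theta d-1)/(20(d-1))$. If $k$-wise independence guarantees error at most $\epsilon$ for some forward sampler for $\mathcal T_l$, then $k=\Omega(n^\gamma)$, and every $k$-wise independent sample space has $2^{\Omega(n^\gamma)}$ points.*

Repeating the sampler does not help. Independent copies of $\nu$ are jointly $k$-wise independent and have no larger bias, and the sample frequency converges to the wrong value. Adding an isolated evidence variable carries the bound over to rejection sampling and likelihood weighting.

The values of the roots have almost no effect on $H$. If there are $M$ non-roots, then $\mathbb E[X_H\mid\text{roots}]=\pm\theta^M$. The constant error arises from the way $\nu$ correlates the root seeds with the other seeds.

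### 4.2. A matching de-randomization

Theorem 4.1 uses only that two rows can force a disagreement of probability $\theta$. To match it, we need a sampler in which no two rows disagree more often than this, and in which all rows together produce few values. We obtain one from the exponential race coupling [2, 14], applied after splitting the values so that each row has just two weights. It can be described directly.

Let $V$ have $q$ values and smallest CPT entry $m$. Write
$$\Pr(y\mid\mathbf p)=m\big(1+(B-1)a_{\mathbf p}(y)\big),\qquad 0\le a_{\mathbf p}(y)\le1.$$
Each row sums to one, so the average $\rho$ of $a_{\mathbf p}(y)$ over $y$ is the same for all $\mathbf p$, and
$$mq\,(1+(B-1)\rho)=1.\tag{2}$$
A *candidate* is a uniformly random pair $(y,t)\in\Omega(V)\times[0,1)$. Row $\mathbf p$ *accepts* it if $t<a_{\mathbf p}(y)$, which happens with probability $\rho$.

Put $\lambda=1-1/B$. A seed of the *candidate sampler* is a list of $G\ge1$ independent candidates, where $\Pr(G>j)=\lambda^j$. On row $\mathbf p$ the sampler returns the value of the first accepted candidate. If none is accepted, it returns the value of the first candidate.

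**Lemma 4.2.** *The candidate sampler is a forward sampler. For any two rows, its outputs differ with probability at most $\theta$.*

*Proof.* For a set of candidates of measure $x$, the probability that no candidate after the first lies in it is
$$\sum_{j\ge0}(1-\lambda)\lambda^j(1-x)^j=\frac1{1+(B-1)x}.\tag{3}$$
By (2) and (3), the probability of returning $y$ with no acceptance is $m(1-a_{\mathbf p}(y))$. The probability of returning $y$ from an accepted candidate is
$$\sum_{j\ge0}\lambda^j(1-\rho)^j\,\frac{a_{\mathbf p}(y)}q=mB\,a_{\mathbf p}(y).$$
These add up to $\Pr(y\mid\mathbf p)$.

Now fix two rows and condition on the first candidate. Let $D$ be the union of the acceptance sets of those of the two rows that reject it, and let $x$ be the measure of $D$. If no later candidate lies in $D$, both rows return the value of the first candidate. Averaging over the first candidate, $\mathbb Ex\le2\rho(1-\rho)\le1/2$. By (3) and Jensen's inequality, the outputs agree with probability at least
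$$\frac1{1+(B-1)/2}=1-\theta.\qquad\square$$

We will track the set of values that a variable can take when distant seeds are unknown, as in the bounding chains of Häggström and Nelander [10] and Huber [12]. The difficulty is that the numbers of possible values of the parents multiply. The following weight nevertheless gives an additive bound with the exact constant $\theta$:
$$w(1)=0,\qquad w(j)=\tfrac12\min\{j,5\}\quad(j\ge2).$$

**Lemma 4.3.** *For each parent $U$ of $V$, fix a non-empty set $A_U\subseteq\Omega(U)$. For the candidate sampler, let $A=\{s_V(u,\mathbf p):\mathbf p\in\prod_UA_U\}$. Then*
$$\mathbb E_u\,w(|A|)\le\theta\sum_{U\in\pi(V)}w(|A_U|).$$

*Proof.* Let $W$ denote the sum on the right. If $W=0$, there is only one row and $|A|=1$.

Suppose $0<W<5/2$. Then the sets $A_U$ that are not singletons consist of one set of size $2$, $3$ or $4$, or of two sets of size $2$. In each case the number of rows is $r=2W$. Partition these rows by their output. If there are $j\ge2$ classes, of sizes $r_1,\dots,r_j$, the number of pairs of rows that disagree is
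$$\tfrac12\sum_ir_i(r-r_i)\ge\tfrac12\,j(r-1)=(r-1)\,w(j).$$
The lower bound $(r-1)w(j)$ also holds for $j=1$. By Lemma 4.2 the expected number of disagreeing pairs is at most $\binom r2\theta$. Hence $\mathbb E\,w(|A|)\le r\theta/2=\theta W$.

Suppose finally that $W\ge5/2$. Every output is the value of a candidate, so $|A|\le G$. Using $\theta=\lambda/(2-\lambda)$,
$$\mathbb E\,w(|A|)\le\mathbb E\,w(G)=\lambda+\frac{\lambda^2+\lambda^3+\lambda^4}2=\theta\cdot\frac{4+\lambda^2+\lambda^3(1-\lambda)}2 .$$
Since $\lambda^2+\lambda^3(1-\lambda)\le\lambda+(1-\lambda)=1$, this is at most $\frac52\theta\le\theta W$. □

**Theorem 4.4.** *Let $B<B_d$. There is a constant $C=C(d,B)$ with the following property. For every $0<\epsilon<1$ and every network of indegree at most $d$ and local variance bound at most $B$, the candidate sampler has error at most $\epsilon$ on every assignment, under every $k$-wise independent distribution with $k\ge(2/\epsilon)^C$.*

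*Proof.* Define $A_V^0=\Omega(V)$ and
$$A_V^{j+1}=\Big\{s_V(u_V,\mathbf p):\ \mathbf p\in\prod_{U\in\pi(V)}A_U^j\Big\}.$$
By induction, $X_V\in A_V^j$ for every choice of seeds. Moreover, $A_V^j$ depends on a fixed set of at most $d^j$ seeds, all belonging to $V$ or its ancestors.

The graph is acyclic, so under $\mu$ the seed $u_V$ is independent of the family $(A_U^j)_{U\in\pi(V)}$. We may therefore condition on this family and apply Lemma 4.3; its members need not be independent of each other. By induction,
$$\mu(|A_V^L|>1)\le\mathbb E\,w(|A_V^L|)\le\tfrac52(\theta d)^L .$$

As $B<B_d\le3$, we can take $s$ from Lemma 2.3. Let $L$ be the least integer with $\frac52s(\theta d)^L\le\epsilon/2$. For $|\mathbf H|\le s$ we have
$$\{A_V^L=\{h_V\}\text{ for all }V\in\mathbf H\}\ \subseteq\ \{X_{\mathbf H}=\mathbf h\}\ \subseteq\ \{h_V\in A_V^L\text{ for all }V\in\mathbf H\}.\tag{4}$$
The probabilities of the two outer events differ by at most $\epsilon/2$ under $\mu$. Each depends on at most $sd^L$ seeds, so it has the same probability under any $sd^L$-wise independent $\nu$. The error on $\mathbf h$ is thus at most $\epsilon/2$, and Lemma 2.3 covers longer assignments. Finally $L=O(\log(2/\epsilon))$, so $sd^L\le(2/\epsilon)^C$ for a suitable $C$. □

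This restores the argument for Results 19 and 20 of [13] below the threshold.

**Corollary 2.** *Fix $d$ and $B<B_d$. On networks with these bounds, running the candidate sampler on all points of an explicit sample space approximates $\Pr(\mathbf h)$ to absolute error $\epsilon$ in time $|\mathcal B|^{f(\epsilon)}$. It approximates $\Pr(\mathbf h\mid\mathbf e)$ in time $|\mathcal B|^{f'(\epsilon,\Pr(\mathbf e))}$. Here $f$ and $f'$ do not depend on the network.*

*Proof.* We may take $B$ rational. Take $k$ from Theorem 4.4 and put $\xi=\epsilon/k$. A candidate matters only through $y$ and the position of $t$ among the numbers $a_{\mathbf p}(y)$. Candidates can therefore be drawn from a set of size $O(|\mathcal B|)$. After truncating $G$, a seed can be generated within total variation distance $\xi$ from $b=O(\log(2/\xi)\log(|\mathcal B|/\xi))$ uniform bits.

Random polynomials of degree less than $k$ over a field of size $2^{\max\{b,\lceil\log_2n\rceil\}}$ provide $k$-wise independent blocks of $b$ bits. There are $|\mathcal B|^{f(\epsilon)}$ such polynomials. The outer events in (4) change in probability by at most $k\xi=\epsilon$. The total error is at most $2\epsilon$, and we rescale $\epsilon$.

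For the conditional probability, estimate $\Pr(\mathbf h,\mathbf e)$ and $\Pr(\mathbf e)$ within $\zeta=1/2,1/4,\dots$, until the second estimate is at least $2\zeta/\epsilon$. The quotient then has error at most $\epsilon$. The procedure stops once $\zeta\le\epsilon\Pr(\mathbf e)/3$, if not earlier. □

Membership in $\mathsf{XP}$ alone can also be derived from the decay bounds in [16], by truncating the network. The content of Theorem 4.4 is that bounded independence achieves it up to the limit set by Theorem 4.1.

### 4.3. The inversion sampler

**Theorem 4.5.** *The inversion sampler has the following properties.*

(a) *On binary networks with $B\le B_d$, some $k$ depending only on $d$, $B$ and $\epsilon$ guarantees error at most $\epsilon$. If $B<B_d$, then $k=O(\log(2/\epsilon))$ suffices.*

(b) *For every $B>1$ there is a constant $q$ such that, on a family of trees with $q$-valued variables, indegree $d$ and local variance bound at most $B$, some $n^{\Omega(1)}$-wise independent distribution has error $\Omega(1)$ on a single variable.*

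*Proof.* (a) This is the standard exploration argument [8, 11]. All CPT entries lie in $I=[\frac{1-\theta}2,\frac{1+\theta}2]$, so a seed outside $I$ fixes the value regardless of the parents.

Let $|\mathbf H|\le s$, with $s$ as in Lemma 2.3. Start a queue with $\mathbf H$. Repeatedly remove a variable and read its seed. If the seed lies in $I$, add those parents that have never been in the queue. When the queue is empty, $X_{\mathbf H}$ is determined.

Under $\mu$, the queue length after $j$ steps is at most $s+\sum_{i\le j}(dZ_i-1)$, where the $Z_i$ are independent Bernoulli variables of mean $\theta$. This walk is non-degenerate and has drift $\theta d-1\le0$, so it reaches zero almost surely. Choose $k$ so that it does so within $k$ steps with probability at least $1-\epsilon/2$. If the drift is negative, Hoeffding's inequality allows $k=O(\log(2/\epsilon))$.

The first $k$ steps have the same distribution under every $k$-wise independent $\nu$. The error is thus at most $\epsilon/2$, and Lemma 2.3 applies.

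(b) Choose an even $g\ge2$ with $(g+1)/(g-1)\le B$, and let $q=8g$. Use the tree of Section 3 with values $1,\dots,q$, signs $\sigma(y)=(-1)^y$, and uniform roots. A row with $\sigma(\mathbf p)=1$ is uniform. A row with $\sigma(\mathbf p)=-1$ gives probability $(1+1/g)/q$ to each of the first $g$ values, $(1-1/g)/q$ to each of the last $g$, and $1/q$ to each of the others. The local variance bound is at most $B$.

For $g<y\le q-g$ and $u\in[y/q,(y+1)/q)$, the uniform row returns $y+1$ and the other row returns $y$. The sampler is therefore $\frac34$-separating. Apply Lemmas 3.1 and 3.2 with $k=\lfloor\frac13(3d/4)^{l/2}\rfloor$, noting that $\alpha\ge1/2$. The resulting distribution raises the probability that $X_H$ is even by at least $1/40$. So one of the $4g$ even values has error at least $1/(160g)$. □

### 4.4. Overview

Table 1 collects the results.

| Sampler and cardinality | $1<B<B_d$ | $B=B_d$ | $B>B_d$ |
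|---|---|---|---|
| best sampler, any cardinality | $\mathrm{poly}(1/\epsilon)$ (4.4) | open | $n^{\Omega(1)}$ (4.1) |
| best or inversion sampler, binary | $O(\log(2/\epsilon))$ (4.5a) | $f(\epsilon)$ (4.5a) | $n^{\Omega(1)}$ (4.1) |
| inversion sampler, any cardinality | $n^{\Omega(1)}$ (4.5b) | $n^{\Omega(1)}$ (4.5b) | $n^{\Omega(1)}$ (4.1) |

Table 1: Worst-case independence needed to guarantee error $\epsilon$, for fixed $d\ge2$ and $B$, with theorem numbers. Entries in $\epsilon$ are upper bounds. Entries in $n$ are lower bounds for a sufficiently small constant $\epsilon$.

## 5. Conclusion

Bounded indegree alone does not allow forward sampling to run on bounded independence. The method works, with a suitable sampler, when the local variance bound is below $(d+1)/(d-1)$. Above that value no forward sampler admits such a guarantee, even if small bias is required as well. The lower bound does not exclude a particular generator that succeeds for other reasons, nor a sampler that shares seeds between variables or consults variables other than the parents.

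Three questions remain. The boundary case $B=B_d$ is settled here only for binary variables. Below the threshold, we do not know whether $O(\log(1/\epsilon))$-wise independence suffices for all cardinalities. Above it, we do not know the best exponent in Corollary 1.
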